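\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\id}{\mathrm{id}_D}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\bar}{\overline}

\title[Log-concavity and permutation invariance]{Log-Concavity and Persistence of Permutation Invariance in Nonconvex Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study permutation-invariant mean-field spin glasses with bounded vector spins, whose covariance $\xi$ depends only on the diagonal coefficients of the overlap, and whose free energy includes the self-overlap correction. Issa showed that the limit free energy is at most a one-dimensional Parisi formula, with equality when $\xi$ is convex. We ask whether convexity of the spin distribution can replace convexity of $\xi$.

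The answer involves power means. Equality holds at all temperatures and for all permutation-invariant spin distributions if and only if $\xi$ does not increase when its nonnegative arguments are replaced by their arithmetic mean. For log-concave distributions, the necessary and sufficient condition is the same with the mean of order $1/2$. For unconditional log-concave densities, equality holds for every $\xi$. When equality fails, permutation invariance is spontaneously broken, and this can happen in the bipartite model.

The main tool is a transport inequality that requires no permutation invariance. For a log-concave spin distribution, it also shows that the cascade transform is convex in the inverse of the path, and that the limit free energy is the largest critical value of the Hamilton-Jacobi functional whenever the variance of the Hamiltonian is a convex function of the configuration.
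\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Preamble}

Fix an integer $D \geq 2$ and a compactly supported probability measure $P_1$ on $\R^D$. For each $N \geq 1$, let $(H_N(\sigma))_{\sigma \in \R^{D \times N}}$ be a centered Gaussian process with
\begin{equation} \label{e.cov}
    \E [H_N(\sigma) H_N(\tau)] = N \xi\left( \frac{\sigma \tau^*}{N} \right),
\end{equation}
where $\xi : \R^{D \times D} \to \R$ is an absolutely convergent power series and $\xi(0) = 0$. For $t > 0$, the free energy with self-overlap correction is
\begin{equation} \label{e.fe}
    \bar F_N(t) = -\frac1N \E \log \int \exp\left( \sqrt{2t} H_N(\sigma) - Nt \xi\left( \frac{\sigma\sigma^*}{N} \right) \right) \d P_1^{\otimes N}(\sigma).
\end{equation}
It converges as $N \to +\infty$ \cite{Ho,BCHIM}, and we denote the limit by $f(t)$.

We call $\xi$ \emph{diagonal} when it depends only on the diagonal coefficients of its argument. We then view it as a power series on $\R^D$, and its coefficients are nonnegative. By a \emph{permutation-invariant model} we mean a pair $(\xi,P_1)$ in which $\xi$ is diagonal, and both $\xi$ and $P_1$ are invariant under permutations of the $D$ coordinates. For such a model, set $\xi_\dagger(\lambda) = \xi(\lambda,\dots,\lambda)$ and $\xi_\dagger^*(y) = \sup_{\lambda \geq 0} \{ \lambda y - \xi_\dagger(\lambda) \}$, and define
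\begin{equation} \label{e.g}
    g(t) = \sup_{\kappa} \left\{ \psi(\kappa \, \id) - t \int_0^1 \xi_\dagger^*\left( \frac{D \kappa(u)}{t} \right) \d u \right\}.
\end{equation}
Here $\kappa$ ranges over bounded, c\`adl\`ag and nondecreasing maps $[0,1) \to \R_+$, and $\psi$ is the cascade transform of $P_1$, see \eqref{e.psi}. Our starting point is \cite[Theorems~1.3 and~1.4]{Issa}.

\begin{theorem}[\cite{Issa}] \label{t.issa}
For every permutation-invariant model and every $t > 0$, the supremum in \eqref{e.g} is attained and $f(t) \leq g(t)$. If $\xi$ is convex on $\R_+^D$, then $f(t) = g(t)$.
\end{theorem}

It was recently shown in \cite{BCHIM} that $f(t)$ is the minimum of a functional of the empirical distribution of the spins. We will see in Proposition~\ref{p.sector} that $g(t)$ is the minimum of the same functional over permutation-invariant distributions. Accordingly, we say that permutation invariance \emph{persists} when $f(t) = g(t)$. When $f(t) < g(t)$, no minimizer is permutation-invariant, and we say that the invariance is \emph{spontaneously broken}.

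In Theorem~\ref{t.issa}, persistence comes entirely from the convexity of $\xi$. In this paper we ask whether convexity of $P_1$, in the sense of log-concavity, can be traded against convexity of $\xi$, and exactly how much of the latter is then needed.

\subsection{Main results}

For $x \in \R_+^D$ and $r > 0$, consider the power means
\begin{equation*}
    M_r(x) = \left( \frac1D \sum_{d=1}^D x_d^r \right)^{1/r}, \qquad M_0(x) = \prod_{d=1}^D x_d^{1/D},
\end{equation*}
and for $r \geq 0$, the condition
\begin{equation} \label{e.Cr} \tag{C$_r$}
    \forall x \in \R_+^D, \quad \xi(x) \geq \xi_\dagger(M_r(x)).
\end{equation}
It becomes weaker as $r$ decreases. Every convex permutation-invariant $\xi$ satisfies (C$_1$). Every permutation-invariant $\xi$ satisfies (C$_0$), as one sees by applying the inequality of arithmetic and geometric means to the $D!$ permuted versions of each monomial.

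A probability measure is \emph{log-concave} when it has a log-concave density on some affine subspace. It is \emph{unconditional} when it is invariant under changes of sign of the coordinates. We say that $P_1$ is \emph{geometrically log-concave} when it is the law of $(\varepsilon_d e^{Y_d})_{d \leq D}$, where $Y$ has a log-concave law and $\varepsilon$ is uniform on $\{-1,1\}^D$ and independent of $Y$. This class contains the uniform measure on $\{-1,1\}^D$. It also contains every unconditional log-concave density $e^{-V}$, since $V$ is then nondecreasing in each $|x_d|$ and $y \mapsto V(e^{y_1},\dots,e^{y_D})$ is convex. Examples are the uniform measures on $[-1,1]^D$ and on the unit ball of any symmetric norm.

\begin{theorem} \label{t.main}
Let $\xi$ be diagonal and permutation-invariant. Below, $P_1$ ranges over compactly supported and permutation-invariant probability measures on $\R^D$.
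\begin{enumerate}
    \item We have $f(t) = g(t)$ for every $P_1$ and every $t > 0$ if and only if $\xi$ satisfies \textup{(C$_1$)}.
    \item We have $f(t) = g(t)$ for every log-concave $P_1$ and every $t > 0$ if and only if $\xi$ satisfies \textup{(C$_{1/2}$)}.
    \item We have $f(t) = g(t)$ for every geometrically log-concave $P_1$ and every $t > 0$, with no further condition on $\xi$.
\end{enumerate}
When \textup{(C$_1$)} fails, a counterexample can be found with $P_1 = \mu^{\otimes D}$ and $\mu$ an even measure on three points. When \textup{(C$_{1/2}$)} fails, one can be found with $P_1 = \mu^{\otimes D}$ and $\d\mu(y) \propto e^{hy} \mathbf 1_{[-b,b]}(y) \, \d y$.
\end{theorem}

Consider the interpolation between the bipartite model and two Sherrington-Kirkpatrick models that serves as an example in \cite{Issa},
\begin{equation*}
    \xi_\alpha(x) = \frac\alpha2 (x_1^2 + x_2^2) + x_1 x_2, \qquad \alpha \geq 0.
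\end{equation*}
For $|b| \leq a$, we have
\begin{align*}
    \xi_\alpha(a+b,a-b) - \xi_\alpha(a,a) &= (\alpha-1) b^2, \\
    \xi_\alpha\big((a+b)^2,(a-b)^2\big) - \xi_\alpha(a^2,a^2) &= (6\alpha - 2) a^2 b^2 + (1+\alpha) b^4.
\end{align*}
So the three classes of Theorem~\ref{t.main} give three different thresholds.
\begin{center}
\medskip
\begin{tabular}{l|c}
class of spin distributions & persistence throughout the class \\ \hline
arbitrary & if and only if $\alpha \geq 1$ \\
log-concave & if and only if $\alpha \geq 1/3$ \\
unconditional log-concave density & for every $\alpha \geq 0$
\end{tabular}
\medskip
\end{center}
In particular, the bipartite model with spins uniform on an interval $[-b,b]$ never breaks the symmetry between its two layers, but it can do so in a uniform external field. Note also that (C$_1$) is strictly weaker than convexity. It holds for
\begin{equation*}
    \xi(x) = x_1^4 + x_2^4 + 7(x_1^3x_2 + x_1x_2^3) = (x_1+x_2)^4 + 3x_1x_2(x_1-x_2)^2,
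\end{equation*}
whose Hessian at $(1,0)$ has negative determinant.

The inequality behind parts (2) and (3) does not use permutation invariance, and it has two further consequences. The first concerns $\psi$ alone. For log-concave $P_1$, this function need not be convex: for the uniform measure on $[-1,1]^D$, it grows logarithmically along constant paths. It becomes convex after a change of variables. Let $\cQ_n$ denote the set of bounded, c\`adl\`ag and nondecreasing paths from $[0,1)$ to the cone $S^n_+$ of positive semi-definite matrices.

\begin{theorem} \label{t.psi}
Let $P_1$ be compactly supported, let $\theta \in [0,1]$, and let $q^0,q^1 \in \cQ_D$ take positive definite values. The inequality
\begin{equation*}
    \psi(q^\theta) \leq (1-\theta) \psi(q^0) + \theta \psi(q^1)
\end{equation*}
holds in each of the following cases.
\begin{enumerate}
    \item $P_1$ is log-concave and $q^\theta = \big( (1-\theta) (q^0)^{-1} + \theta (q^1)^{-1} \big)^{-1}$.
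    \item $P_1$ is geometrically log-concave, $q^0$ and $q^1$ are diagonal, and $\log q^\theta = (1-\theta) \log q^0 + \theta \log q^1$.
\end{enumerate}
\end{theorem}

The second consequence is a selection rule. A pair $(q,p) \in \cQ_D^2$ is a \emph{critical point} when $p = \nabla \psi(q)$ and $q = t \nabla \xi(p)$. The corresponding \emph{critical value} is the value of the Hamilton-Jacobi functional
\begin{equation*}
    \mathcal J_t(q,p) = \psi(q) - \langle p,q \rangle + t \int_0^1 \xi(p(u)) \, \d u,
\end{equation*}
where $\langle \cdot,\cdot \rangle$ is the scalar product of $L^2$. By \cite[Theorem~1.2]{CM} and the convergence proved in \cite{Ho,BCHIM}, $f(t)$ is always a critical value. There may be several.

\begin{theorem} \label{t.select}
Let $P_1$ be compactly supported, and assume one of the following.
\begin{enumerate}
    \item $P_1$ is log-concave, and $\sigma \mapsto \E [H_N(\sigma)^2]$ is convex on $\R^{D \times N}$ for every $N$.
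    \item $P_1$ is geometrically log-concave and $\xi$ is diagonal.
\end{enumerate}
Then, for every $t > 0$, $f(t)$ is the largest critical value of $\mathcal J_t$.
\end{theorem}

No permutation invariance is assumed here, and in case (1), $\xi$ need not be diagonal. Neither assumption of case (1) can be dropped, see Remark~\ref{r.sharp}.

\subsection{Motivations and earlier work}

For nonconvex $\xi$, the equality $f = g$ was obtained in \cite[Theorem~7.10]{Issa} under the hypothesis that the viscosity solution of the associated Hamilton-Jacobi equation is Gateaux differentiable, that is, that no first order phase transition occurs. By Theorem~\ref{t.main}, this hypothesis fails for some $P_1$ as soon as (C$_1$) does.

For Ising and spherical spins, Bates and Sohn \cite{BS} extended the bound $f \leq g$ to balanced multi-species models. Their bound was shown to be an equality for centered Ising spins in \cite[Proposition~9.3]{CIM} and for spherical spins in \cite[Proposition~7.2]{CMsph}. Both results concern independent species and rest on the convexity of $\psi$. Theorem~\ref{t.main} allows the coordinates of a spin to be dependent, and $\psi$ to be nonconvex.

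The limit free energy of general nonconvex models was identified by Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}, after the case of Ising spins with external fields \cite{BM}. Their theorem is our main input. It expresses $f(t)$ as a minimum over spin distributions, and our task is to locate this minimum.

To do so, we couple an arbitrary spin distribution with a symmetric candidate, and regard the coupling as the law of a single spin in $\R^{2D}$. The convexity in the path proved in \cite{BCHIM}, applied in dimension $2D$, then compares the energies of the two distributions. Their entropies are compared with McCann's displacement convexity \cite{McCann}, used in an above-tangent form as in \cite{CE}.

Logarithmic coordinates are a classical tool for unconditional measures \cite{BL,CFM}. If the Gaussian field is erased from the definition of $\psi$, then Theorem~\ref{t.psi}~(2) becomes an unconditional case of the (B)-inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. For a constant path $\kappa\,\id$, the quantity $\psi$ is the relative entropy between two solutions of the heat equation at time $1/(2\kappa)$. For such paths, Theorem~\ref{t.psi}~(1) reduces to a known monotonicity property of the relative Fisher information, see \cite{Wib}.

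We point out two limits of our results. First, the correction in \eqref{e.fe} is part of the model. It is constant for Ising spins and diagonal $\xi$, but not in our counterexamples, and we do not decide whether a permutation-invariant measure on $\{-1,1\}^D$ can break the symmetry. Second, the Gaussian (B)-inequality holds for all even log-concave measures, and we do not know whether Theorem~\ref{t.main}~(3) does.

\subsection{Organization of the paper}

Section~\ref{s.fixed} collects properties of the cascade transform and states the theorem of \cite{BCHIM}. In Section~\ref{s.inv}, we identify $g(t)$ as a minimum over permutation-invariant distributions. Section~\ref{s.transport} contains the transport inequality. The two directions of Theorem~\ref{t.main} are proved in Sections~\ref{s.persist} and~\ref{s.break}. Theorems~\ref{t.psi} and~\ref{t.select} are proved in Section~\ref{s.nosym}.

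\section{The free energy at fixed spin distribution} \label{s.fixed}

We write $a \cdot b$ for the entrywise scalar product of vectors or matrices, $\int \xi(p)$ for $\int_0^1 \xi(p(u)) \, \d u$, and $\Ent(\nu | Q)$ for the relative entropy of $\nu$ with respect to $Q$.

\subsection{The cascade transform}

We will need spins of dimension $D$ and of dimension $2D$, so we let $Q$ be a nonzero finite measure supported in the centered ball of radius $R$ of $\R^n$. Let $\mathfrak R$ be the Poisson-Dirichlet cascade whose overlap $\omega \wedge \omega'$ is uniform on $[0,1]$. Given $q \in \cQ_n$, let $w^q$ be the centered $\R^n$-valued Gaussian process with covariance $q(\omega \wedge \omega')$, where $q(1) = \lim_{u \uparrow 1} q(u)$, see \cite[Section~4]{CM}. We set
\begin{equation} \label{e.psi}
    \psi(q;Q) = -\E \log \iint \exp\left( \sqrt2 w^q(\omega) \cdot x - x \cdot q(1) x \right) \d Q(x) \, \d \mathfrak R(\omega),
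\end{equation}
and $\psi(q) = \psi(q;P_1)$. By \cite[Proposition~5.1 and Corollary~5.2]{CM}, $\psi(\cdot\,;Q)$ is Lipschitz for the $L^1$ norm with a constant depending only on $R$, and it has a gradient $\nabla \psi$ which is bounded in $L^\infty$ and continuous for the $L^2$ norm.

We call $q$ a \emph{step path} when there are $0 = \zeta_0 < \dots < \zeta_{K+1} = 1$ such that $q$ takes a constant value $q_k$ on each $[\zeta_k,\zeta_{k+1})$. We write $\rho_k = \zeta_{k+1} - \zeta_k$. Let $Z_0,\dots,Z_K$ be a centered Gaussian process with independent increments such that $Z_k$ has covariance $2q_k$, and define
\begin{equation} \label{e.rec}
\begin{split}
    \Phi_K(z) &= \log \int e^{z \cdot x - x \cdot q_K x} \, \d Q(x), \\
    \Phi_{k-1}(z) &= \frac{1}{\zeta_k} \log \E e^{\zeta_k \Phi_k(z + Z_k - Z_{k-1})}, \qquad 1 \leq k \leq K.
\end{split}
\end{equation}
Then $\psi(q;Q) = -\E \Phi_0(Z_0)$, see \cite[Section~2.3]{Pan}.

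Suppose now that $Q$ is a probability measure. Following the terminology of \cite{BM}, the \emph{branch} of $(q,Q)$ is the random sequence $(X_0,\dots,X_K,\sigma)$ whose density with respect to $\mathrm{Law}(Z) \otimes Q$ is
\begin{multline} \label{e.branch}
    e^{z_K \cdot x - x \cdot q_K x - \Phi_K(z_K)} \prod_{k=1}^K e^{\zeta_k (\Phi_k(z_k) - \Phi_{k-1}(z_{k-1}))} \\
    = \exp\left( z_K \cdot x - x \cdot q_K x - \sum_{k=0}^K \rho_k \Phi_k(z_k) \right).
\end{multline}
The left-hand side shows that the branch is a Markov chain. We denote by $\nu_q$ the law of $\sigma \in \R^n$, and we set
\begin{equation*}
    m_k = \E[\sigma \,|\, X_k] = \nabla \Phi_k(X_k), \qquad p_k = \E[m_k m_k^*].
\end{equation*}
Let $p$ be the step path with values $p_k$. Adding a point to the partition only repeats one of the $X_k$, and changes neither $\nu_q$ nor $p$. We may therefore write any two step paths on the same partition.

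\begin{lemma} \label{l.branch}
Let $q$ be a step path and $Q$ a probability measure as above.
\begin{enumerate}
    \item For every bounded measurable $h$, the map $\lambda \mapsto \psi(q;e^{\lambda h}Q)$ is concave, and its derivative at $0$ is $-\int h \, \d\nu_q$.
    \item For every step path $q'$, the right derivative at $0$ of the map $\theta \mapsto \psi((1-\theta)q + \theta q';Q)$ is $\langle p, q'-q \rangle$. In other words, $\nabla \psi(q;Q) = p$.
    \item There is $W \in \mathcal C^1(\R^n)$ with $|\nabla W| \leq 2R|q|_{L^\infty}$, such that $\d \nu_q = e^{-W} \d Q$ and
    \begin{equation} \label{e.gradW}
        \nabla W(\sigma) = 2 \sum_{k=0}^K \rho_k q_k \E[m_k \,|\, \sigma].
    \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first two parts are classical. Concavity follows from H\"older's inequality, and the derivatives are obtained by differentiating \eqref{e.rec}. For part (2), a variation $B$ of $q_k$ affects $\E \Phi_0(Z_0)$ twice. Through the $k$-th increment of $Z$, it contributes $\E[ B \cdot (\nabla^2 \Phi_k(X_k) + \zeta_k m_k m_k^*)]$. Through the next increment, or through $\Phi_K$ if $k = K$, it contributes $-\E[ B \cdot (\nabla^2 \Phi_k(X_k) + \zeta_{k+1} m_k m_k^*)]$. The sum is $-\rho_k B \cdot p_k$.

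For part (3), tilting the law of $Z$ by $e^{Z_K \cdot x - x \cdot q_K x}$ shifts each $Z_k$ by $2q_kx$. By \eqref{e.branch}, the density of $\nu_q$ is therefore
\begin{equation*}
    e^{-W(x)} = \E \exp\left( -\sum_{k=0}^K \rho_k \Phi_k(Z_k + 2q_kx) \right).
\end{equation*}
This defines $W$ on all of $\R^n$. Since $|\nabla \Phi_k| \leq R$, we can differentiate under the expectation. This gives the bound on $\nabla W$, and undoing the shift gives \eqref{e.gradW}.
\end{proof}

\subsection{The variational formula}

For a compactly supported probability measure $\nu$ on $\R^n$ and $q,p \in \cQ_n$, let
\begin{equation*}
    \varphi^\nu(q) = \sup_h \left\{ \psi(q;e^h\nu) + \int h \, \d\nu \right\}, \qquad J^\nu(p) = \inf_{q \in \cQ_n} \left\{ \varphi^\nu(q) - \langle p,q \rangle \right\},
\end{equation*}
where $h$ ranges over bounded measurable functions. The function $\varphi^\nu$ vanishes at $0$, and it is Lipschitz for the $L^1$ norm as a supremum of uniformly Lipschitz functions. When $n = D$ and $t > 0$ is fixed, we set
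\begin{equation} \label{e.I}
    I_\xi(\nu) = \Ent(\nu | P_1) + \sup_{p \in \cQ_D} \left\{ J^\nu(p) + t \int \xi(p) \right\}.
\end{equation}
The second term does not depend on $P_1$, and it is nondecreasing in the restriction of $\xi$ to $S^D_+$. The next statement is contained in \cite[Theorem~1.1]{BCHIM}. It is given there for measures on the unit ball, and the general case follows by rescaling the spins.

\begin{theorem}[\cite{BCHIM}] \label{t.hopf}
For every $n$ and every compactly supported probability measure $\nu$ on $\R^n$, the function $\varphi^\nu$ is convex on $\cQ_n$. For every $\xi$ as in \eqref{e.cov},
\begin{equation*}
    f(t) = \min_\nu I_\xi(\nu),
\end{equation*}
where the minimum is over probability measures on the support of $P_1$.
\end{theorem}

\begin{lemma} \label{l.touch}
Let $q$, $Q$ and $\nu_q$ be as in Lemma~\ref{l.branch}. For every $q' \in \cQ_n$,
\begin{equation*}
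    \Ent(\nu_q | Q) + \varphi^{\nu_q}(q') \geq \psi(q';Q),
\end{equation*}
with equality when $q' = q$.
\end{lemma}

\begin{proof}
We have $e^W \nu_q = Q$ and $\int W \, \d\nu_q = -\Ent(\nu_q|Q)$. Replacing $h$ by $W+h$ in the definition of $\varphi^{\nu_q}$ gives
\begin{equation*}
    \Ent(\nu_q | Q) + \varphi^{\nu_q}(q') = \sup_h \left\{ \psi(q';e^hQ) + \int h \, \d\nu_q \right\}.
\end{equation*}
The choice $h = 0$ gives the inequality. When $q' = q$, this choice is optimal by Lemma~\ref{l.branch}~(1).
\end{proof}

\section{Invariant spin distributions} \label{s.inv}

To a permutation-invariant model we associate the covariance functions
\begin{equation*}
    \Theta(x) = \xi_\dagger\left( \frac1D \sum_{d=1}^D x_d \right), \qquad \Xi(x) = \frac1D \sum_{d=1}^D \xi_\dagger(x_d).
\end{equation*}
They are permutation-invariant and convex on $\R_+^D$, and $\Theta_\dagger = \Xi_\dagger = \xi_\dagger$. By Theorems~\ref{t.issa} and~\ref{t.hopf},
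\begin{equation} \label{e.convexmodels}
    \min I_\Theta = \min I_\Xi = g(t).
\end{equation}
Moreover $\xi \leq \Xi$ on $\R_+^D$, by \cite[Proposition~7.2]{Issa}.

\begin{proposition} \label{p.sector}
For every permutation-invariant model, $g(t)$ is the minimum of $I_\xi(\nu)$ over permutation-invariant $\nu$.
\end{proposition}

\begin{proof}
\noindent \emph{Step 1.} We show that $I_\xi(\nu) \geq g(t)$ if $\nu$ is permutation-invariant.

Given $p \in \cQ_D$, let $\bar p$ be the average of its conjugates by permutation matrices. The function $J^\nu$ is concave and invariant under these conjugations, so $J^\nu(\bar p) \geq J^\nu(p)$. In addition, $\xi(\bar p) = \Theta(p)$. Hence $I_\xi(\nu) \geq I_\Theta(\nu) \geq g(t)$.

\noindent \emph{Step 2.} We show that every minimizer $\nu$ of $I_\Xi$ is permutation-invariant. Since $I_\xi(\nu) \leq I_\Xi(\nu) = g(t)$, this will finish the proof.

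Let $\kappa$ be a maximizer in \eqref{e.g}. Let $\nu_*$ be the law of the spin under the averaged Gibbs measure associated with \eqref{e.psi}, for $q = \kappa\,\id$ and $Q = P_1$. This law is permutation-invariant. Let $h$ be bounded with $\int e^h \d P_1 = 1$, and let $f_h$ be the limit free energy of the model $(\Xi, e^hP_1)$. Testing Theorem~\ref{t.hopf} with $\nu$ gives $f_h \leq g(t) - \int h \, \d\nu$. Since $\Xi$ is convex, the Parisi formula \cite[Corollary~8.2]{CM} reads $f_h = \sup_q \{\psi(q;e^hP_1) - t\int \Xi^*(q/t)\}$, where $\Xi^*$ is the convex conjugate over $S^D_+$. Choosing $q = \kappa\,\id$ and then using Jensen's inequality, we get
\begin{equation*}
    f_h \geq \psi(\kappa\,\id; e^hP_1) - t \int \xi_\dagger^*\left( \frac{D\kappa}{t} \right) \geq g(t) - \log \int e^h \, \d\nu_*.
\end{equation*}
So $\int h \, \d\nu \leq \log \int e^h \d\nu_*$. This inequality is unchanged when a constant is added to $h$, so it holds for all bounded $h$. Therefore $\Ent(\nu|\nu_*) = 0$ and $\nu = \nu_*$.
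\end{proof}

Unlike permutation invariance, invariance under changes of sign is never broken in a diagonal model.

\begin{proposition} \label{p.gauge}
If $\xi$ is diagonal and $P_1$ is unconditional, then every minimizer of $I_\xi$ is unconditional.
\end{proposition}

\begin{proof}
Let $\nu$ be a minimizer, and let $h$ be a bounded measurable function whose average over the $2^D$ changes of sign vanishes identically. It suffices to show that $\int h \, \d\nu = 0$. For $|\lambda|$ small, $(1+\lambda h)P_1$ is a probability measure. Let $\bar F_N^\lambda(t)$ be the corresponding free energy.

Let $G_N$ be the Gibbs measure associated with \eqref{e.fe}, and write $\sigma^1,\dots,\sigma^N \in \R^D$ for the columns of a configuration. Changing the sign of any one entry of the configuration preserves $P_1^{\otimes N}$, the correction term, and the law of $H_N$. It therefore preserves $\E G_N$. By Jensen's inequality,
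\begin{equation*}
    \bar F_N^\lambda(t) - \bar F_N(t) \geq -\frac1N \log \E \int \prod_{i=1}^N (1 + \lambda h(\sigma^i)) \, \d G_N = 0.
\end{equation*}
On the other hand, testing Theorem~\ref{t.hopf} with $\nu$ gives
\begin{equation*}
    \lim_{N \to +\infty} \bar F_N^\lambda(t) \leq f(t) - \int \log(1+\lambda h) \, \d\nu.
\end{equation*}
So $\int \log(1+\lambda h) \, \d\nu \leq 0$ for small $\lambda$ of either sign, and $\int h \, \d\nu = 0$.
\end{proof}

\section{A transport inequality} \label{s.transport}

No permutation invariance is assumed in this section. We fix a step path $q \in \cQ_D$, and let $(X_0,\dots,X_K,\sigma)$ be the branch of $(q,P_1)$, with $\nu_q$, $m_k$, $p$ and $W$ as in Section~\ref{s.fixed}.

Let $\nu$ be a probability measure on the support of $P_1$, and let $\pi$ be a coupling of $\nu_q$ and $\nu$. We extend the Markov chain by one step, drawing $\tau$ from $\pi(\cdot \,|\, \sigma)$. We set
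\begin{equation*}
    \hat m_k = \E[\tau \,|\, X_k], \qquad \hat p_k = \E[\hat m_k \hat m_k^*].
\end{equation*}
Since $(\hat m_k)_k$ is a martingale, the step path $\hat p$ with values $\hat p_k$ belongs to $\cQ_D$. We write $m_{k,d}$ for the $d$-th coordinate of $m_k$ and $p_{k,d}$ for the $d$-th diagonal coefficient of $p_k$, and similarly for other vectors and paths.

\subsection{Comparison of the energies}

Each coupling produces an affine lower bound for $\varphi^\nu$.

\begin{proposition} \label{p.affine}
For every coupling $\pi$ and every $q' \in \cQ_D$,
\begin{equation} \label{e.affine}
    \Ent(\nu_q | P_1) + \varphi^\nu(q') \geq \psi(q) - \langle p,q \rangle + \langle \hat p,q' \rangle.
\end{equation}
\end{proposition}

\begin{proof}
By continuity, we may assume that $q'$ is a step path. We regard $\pi$ as a spin distribution on $\R^{2D}$, and consider the block diagonal paths
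\begin{equation*}
    \mathbf q^\theta = \begin{pmatrix} (1-\theta) q & 0 \\ 0 & \theta q' \end{pmatrix} \in \cQ_{2D}, \qquad \theta \in [0,1].
\end{equation*}

\noindent \emph{Step 1.} We show that $\varphi^\pi(\mathbf q^1) \leq \varphi^\nu(q')$.

Given a bounded function $h$ on $\R^{2D}$, let $\tilde h(\tau) = \log \E[e^{h(\sigma,\tau)} \,|\, \tau]$. The path $\mathbf q^1$ acts only on the second block, and the second marginal of $e^h\pi$ is $e^{\tilde h}\nu$. So $\psi(\mathbf q^1;e^h\pi) = \psi(q';e^{\tilde h}\nu)$. By Jensen's inequality, $\int h \, \d\pi \leq \int \tilde h \, \d\nu$. We conclude by taking the supremum over $h$.

\noindent \emph{Step 2.} We bound $\varphi^\pi(\mathbf q^1)$ from below.

Let $Q(\d x,\d y) = P_1(\d x) \pi(\d y \,|\, x)$, which is well defined since $\nu_q$ and $P_1$ are equivalent. The branch of $(\mathbf q^0,Q)$ is $((X_0,0),\dots,(X_K,0),(\sigma,\tau))$, and its spin has law $\pi$. Moreover, $\Ent(\pi|Q) = \Ent(\nu_q|P_1)$ and $\psi(\mathbf q^0;Q) = \psi(q)$. By Lemma~\ref{l.touch},
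\begin{equation*}
    A(\theta) := \Ent(\nu_q|P_1) + \varphi^\pi(\mathbf q^\theta) \geq \psi(\mathbf q^\theta;Q),
\end{equation*}
with equality at $\theta = 0$. The function $A$ is convex by Theorem~\ref{t.hopf}, so for $\theta \in (0,1]$,
\begin{equation*}
    A(1) - \psi(q) \geq \frac{A(\theta) - A(0)}{\theta} \geq \frac{\psi(\mathbf q^\theta;Q) - \psi(\mathbf q^0;Q)}{\theta}.
\end{equation*}
By Lemma~\ref{l.branch}~(2), the right-hand side tends to $\langle \hat p,q' \rangle - \langle p,q \rangle$ as $\theta \downarrow 0$. Together with Step~1, this gives \eqref{e.affine}.
\end{proof}

\subsection{Comparison of the entropies}

We now choose the coupling so that $\Ent(\nu_q|P_1)$ can be replaced by $\Ent(\nu|P_1)$ in \eqref{e.affine}, at an explicit cost.

\begin{lemma}[\cite{McCann}] \label{l.mccann}
Let $\Lambda$ be a log-concave probability measure on $\R^D$, and let $\nu^0,\nu^1$ have finite entropy with respect to $\Lambda$. There is a coupling $(Y^0,Y^1)$ of $\nu^0$ and $\nu^1$ such that, for every $\theta \in [0,1]$, the law $\nu^\theta$ of $(1-\theta)Y^0 + \theta Y^1$ satisfies
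\begin{equation*}
    \Ent(\nu^\theta|\Lambda) \leq (1-\theta) \Ent(\nu^0|\Lambda) + \theta \Ent(\nu^1|\Lambda).
\end{equation*}
\end{lemma}

\begin{proof}
For compactly supported $\nu^0$ and $\nu^1$, this is the displacement convexity of the entropy and of the potential energy \cite{McCann}, on the affine subspace that carries $\Lambda$. See also \cite[Section~9.4]{AGS}. In general, condition both measures on a ball whose radius tends to infinity. Their entropies converge, the couplings form a tight family, and the inequality passes to a limit point by lower semicontinuity of the entropy.
\end{proof}

\begin{proposition} \label{p.transport}
Assume that $\Ent(\nu|P_1) < +\infty$, and that one of the following holds.
\begin{enumerate}
    \item[(A)] $P_1$ is log-concave.
    \item[(B)] $P_1$ is geometrically log-concave, $q$ is diagonal, and $\nu$ is unconditional.
\end{enumerate}
Then there are a coupling $\pi$ and symmetric matrices $\dot p_0,\dots,\dot p_K$, defining a step function $\dot p$, such that for every $q' \in \cQ_D$,
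\begin{equation} \label{e.transport}
    \Ent(\nu|P_1) + \varphi^\nu(q') \geq \psi(q) - \langle p + \dot p, q \rangle + \langle \hat p, q' \rangle.
\end{equation}
In particular, for every $\xi$,
\begin{equation} \label{e.lower}
    I_\xi(\nu) \geq \psi(q) - \langle p + \dot p, q \rangle + t \int \xi(\hat p).
\end{equation}
In case \textup{(A)}, we have
\begin{equation} \label{e.A}
    \dot p_k = \E\left[ m_k (\hat m_k - m_k)^* + (\hat m_k - m_k) m_k^* \right].
\end{equation}
In case \textup{(B)}, there are real numbers $c_{k,d}$ such that
\begin{equation} \label{e.B}
    \dot p_{k,d} = c_{k,d} \, p_{k,d} \quad \text{and} \quad \hat p_{k,d} \geq e^{c_{k,d}} p_{k,d}.
\end{equation}
In both cases, $|\dot p|_{L^\infty}$ is bounded in terms of $P_1$, $\Ent(\nu|P_1)$ and an upper bound on $|q|_{L^\infty}$.
\end{proposition}

\begin{proof}
Let $R$ be the radius of a centered ball containing the support of $P_1$. Since $\int e^{-W} \d P_1 = 1$, the bound on $\nabla W$ gives $|W| \leq 4R^2|q|_{L^\infty}$ on this support. In particular, $\Ent(\nu_q|P_1) \leq 4R^2|q|_{L^\infty}$.

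\noindent \emph{Step 1.} We construct $\pi$, together with an interpolation $\sigma^\theta$ from $\sigma^0 = \sigma$ to $\sigma^1 = \tau$ whose law $\nu^\theta$ satisfies
\begin{equation} \label{e.chord}
    \Ent(\nu^\theta|P_1) \leq (1-\theta) \Ent(\nu_q|P_1) + \theta \Ent(\nu|P_1).
\end{equation}

In case (A), we apply Lemma~\ref{l.mccann} with $\Lambda = P_1$. We set $v = \tau - \sigma$ and $\sigma^\theta = \sigma + \theta v$.

In case (B), each $\Phi_k$ is even in each coordinate, and $\nu_q$ is unconditional. We apply Lemma~\ref{l.mccann} to the images of $P_1$, $\nu_q$ and $\nu$ under $x \mapsto (\log|x_d|)_{d \leq D}$. With $\varepsilon$ uniform on $\{-1,1\}^D$ and independent of $(Y^0,Y^1)$, we set
\begin{equation*}
    L = Y^1 - Y^0, \qquad \sigma_d = \varepsilon_d e^{Y^0_d}, \qquad \sigma^\theta_d = \sigma_d e^{\theta L_d}, \qquad v_d = \sigma_d L_d.
\end{equation*}
The relative entropy of two unconditional measures equals that of their images, so \eqref{e.chord} holds. The log-concave image $\Lambda$ of $P_1$ has an exponential moment, so for some $\delta > 0$,
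\begin{equation*}
    \delta \, \E|L| \leq \Ent(\nu_q|P_1) + \Ent(\nu|P_1) + 2\log \int e^{\delta|y|} \, \d\Lambda(y) < +\infty.
\end{equation*}
Finally, $|\sigma^\theta - \sigma| \leq \theta R |L|$.

In both cases, $v$ is a function of $(\sigma,\tau)$, and $(\sigma^\theta - \sigma)/\theta$ converges to $v$ with an integrable domination. We define
\begin{equation*}
    \dot p_k = \E[m_k v^* + v m_k^*].
\end{equation*}
The bound on $|\dot p|_{L^\infty}$ follows from the estimates above. In case (A), conditioning on $X_k$ gives \eqref{e.A}.

\noindent \emph{Step 2.} We show \eqref{e.transport} and \eqref{e.lower}.

We have $\Ent(\nu^\theta|P_1) = \Ent(\nu^\theta|\nu_q) - \E W(\sigma^\theta) \geq -\E W(\sigma^\theta)$, with equality at $\theta = 0$. By \eqref{e.chord},
\begin{equation*}
    \Ent(\nu|P_1) - \Ent(\nu_q|P_1) \geq -\frac{\E[W(\sigma^\theta) - W(\sigma)]}{\theta}.
\end{equation*}
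As $\theta \downarrow 0$, the right-hand side tends to $-\E[\nabla W(\sigma) \cdot v]$. Given $\sigma$, the variables $v$ and $m_k$ are independent, so \eqref{e.gradW} yields
\begin{equation*}
    \E[\nabla W(\sigma) \cdot v] = 2 \sum_{k=0}^K \rho_k \E[v \cdot q_k m_k] = \langle \dot p,q \rangle.
\end{equation*}
Combining this with Proposition~\ref{p.affine}, we obtain \eqref{e.transport}. Thus $\Ent(\nu|P_1) + J^\nu(\hat p) \geq \psi(q) - \langle p + \dot p,q \rangle$, and \eqref{e.lower} follows by choosing $\hat p$ in \eqref{e.I}.

\noindent \emph{Step 3.} In case (B), we show that if $\phi \geq 0$ is a function of $(Y^0,Y^1)$ and $\sigma_d \phi$ is integrable, then
\begin{equation} \label{e.sign}
    \E[m_{k,d} \, \sigma_d \, \phi] \geq 0.
\end{equation}

We use a reflection argument of a kind familiar for the Parisi functional, see \cite{Pan05}. Say that $F : \R^D \to \R$ is \emph{aligned} when it is odd in $z_d$ and nonnegative on $\{z_d \geq 0\}$. This property is preserved under multiplication by a positive function that is even in $z_d$. For functions of at most exponential growth, it is also preserved under convolution with a centered Gaussian measure with diagonal covariance. This is clear for the coordinates other than $d$. For the coordinate $d$, with $\gamma$ a centered Gaussian density on $\R$, it follows from
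\begin{equation*}
    \int_\R F(y) \gamma(z-y) \, \d y = \int_0^\infty F(y) \big( \gamma(z-y) - \gamma(z+y) \big) \d y.
\end{equation*}

Write $\E[\phi \,|\, \sigma] = \tilde\phi(\sigma)$, where $\tilde \phi$ is nonnegative and even in each coordinate. By the Markov property, $\E[\sigma_d \phi \,|\, X_k] = F_k(X_k)$, where
\begin{align*}
    F_K(z) &= e^{-\Phi_K(z)} \int x_d \sinh(z_dx_d) \prod_{d' \neq d} \cosh(z_{d'}x_{d'}) \, \tilde\phi(x) e^{-x \cdot q_Kx} \, \d P_1(x), \\
    F_{k-1}(z) &= e^{-\zeta_k\Phi_{k-1}(z)} \, \E\left[ \big(F_k e^{\zeta_k\Phi_k}\big)(z + Z_k - Z_{k-1}) \right].
\end{align*}
The function $F_K$ is aligned, hence so is every $F_k$. The case $\phi = 1$ shows that $m_{k,d}$ is also an aligned function of $X_k$. The product of two aligned functions is nonnegative, which proves \eqref{e.sign}.

\noindent \emph{Step 4.} We show \eqref{e.B}.

If $p_{k,d} = 0$, then $\dot p_{k,d} = 0$ and we take $c_{k,d} = 0$. Otherwise, let $c = c_{k,d} = \dot p_{k,d}/p_{k,d}$, so that $\E[m_{k,d} \sigma_d (L_d - c/2)] = 0$. We apply \eqref{e.sign} to
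\begin{equation*}
    \phi = e^{L_d - c/2} - 1 - (L_d - c/2) \geq 0.
\end{equation*}
Since $\sigma_d e^{L_d} = \tau_d$, we obtain
\begin{equation*}
    e^{c/2} p_{k,d} \leq \E[m_{k,d} \tau_d] = \E[m_{k,d} \hat m_{k,d}] \leq \sqrt{p_{k,d} \, \hat p_{k,d}}.
\end{equation*}
Squaring gives \eqref{e.B}.
\end{proof}

\section{Persistence of permutation invariance} \label{s.persist}

In this section we prove the equalities in Theorem~\ref{t.main}.

\begin{proposition} \label{p.persist}
Consider a permutation-invariant model. We have $f(t) = g(t)$ for every $t > 0$ in each of the following cases.
\begin{enumerate}
    \item $\xi$ satisfies \textup{(C$_1$)}.
    \item $\xi$ satisfies \textup{(C$_{1/2}$)} and $P_1$ is log-concave.
    \item $P_1$ is geometrically log-concave.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{t.issa}, it suffices to show that $f(t) \geq g(t)$. In case (1), we have $\xi \geq \Theta$ on $\R_+^D$, so $I_\xi \geq I_\Theta$ and we conclude with \eqref{e.convexmodels}.

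Set $r = 1/2$ in case (2) and $r = 0$ in case (3), so that $\xi$ satisfies \eqref{e.Cr}. Let $\nu$ be a minimizer of $I_\xi$. It has finite entropy, and in case (3) it is unconditional by Proposition~\ref{p.gauge}. Let $\kappa$ be a scalar step path, and apply Proposition~\ref{p.transport} with $q = \kappa\,\id$. Since $P_1$ is permutation-invariant, $p_{k,d}$ does not depend on $d$, and we denote it by $a_k$. We write $x_k = (\hat p_{k,d})_{d \leq D} \in \R_+^D$.

\noindent \emph{Step 1.} We show that for every $k$,
\begin{equation} \label{e.mean}
    \frac1D \sum_{d=1}^D (p_{k,d} + \dot p_{k,d}) \leq M_r(x_k).
\end{equation}

In case (2), \eqref{e.A} and the Cauchy-Schwarz inequality give
\begin{equation*}
    p_{k,d} + \dot p_{k,d} = 2\E[m_{k,d}\hat m_{k,d}] - a_k \leq 2\sqrt{a_k \hat p_{k,d}} - a_k.
\end{equation*}
The average over $d$ of the right-hand side is $2\sqrt{a_k M_{1/2}(x_k)} - a_k$, which is at most $M_{1/2}(x_k)$.

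In case (3), let $\bar c_k = \frac1D \sum_d c_{k,d}$. By \eqref{e.B}, the left-hand side of \eqref{e.mean} is $a_k(1 + \bar c_k) \leq a_k e^{\bar c_k} \leq M_0(x_k)$.

\noindent \emph{Step 2.} Conclusion.

By \eqref{e.lower}, \eqref{e.mean} and \eqref{e.Cr},
\begin{align*}
    f(t) = I_\xi(\nu) &\geq \psi(\kappa\,\id) - \sum_{k=0}^K \rho_k \Big( D\kappa_k M_r(x_k) - t\xi_\dagger(M_r(x_k)) \Big) \\
    &\geq \psi(\kappa\,\id) - t\int \xi_\dagger^*\left( \frac{D\kappa}{t} \right).
\end{align*}
Every bounded scalar path is the limit in $L^1$ of step paths lying below it. Since $\psi$ is continuous and $\xi_\dagger^*$ is nondecreasing, the supremum of the last line over step paths is $g(t)$.
\end{proof}

\section{Breaking of permutation invariance} \label{s.break}

The next proposition completes the proof of Theorem~\ref{t.main}. For large $t$, the correction term is of order $t$, while the disorder contributes only at order $\sqrt t$. We tilt the spin distribution so that, at order $t$, the entropy cannot distinguish two self-overlaps with the same power mean.

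\begin{proposition} \label{p.break}
Let $\xi$ be diagonal and permutation-invariant, let $r \in \{1/2,1\}$, and assume that \eqref{e.Cr} fails. There are $b,\delta > 0$ such that, for every large enough $t$, some $P_1 = \mu^{\otimes D}$ satisfies $f(t) \leq g(t) - \delta t$. If $r = 1$, then $\mu$ is an even measure on $\{-b,0,b\}$. If $r = 1/2$, then $\d\mu(y) \propto e^{hy}\mathbf 1_{[-b,b]}(y) \, \d y$ for some $h \geq 0$.
\end{proposition}

\begin{proof}
Fix $x \in \R_+^D$ such that $\xi(x) < \xi_\dagger(c)$, where $c = M_r(x)$. Let $b = 1 + \max_d \sqrt{x_d}$.

\noindent \emph{Step 1.} We construct $\mu$ and a trial distribution $\nu = \nu_1 \otimes \dots \otimes \nu_D$.

If $r = 1$, let $\mu_0$ be uniform on $\{-b,0,b\}$, let $\ell(y) = y^2$, and let $\nu_d$ be a probability measure on $\{-b,0,b\}$ with second moment $x_d$.

If $r = 1/2$, let $\mu_0$ be uniform on $[-b,b]$, let $\ell(y) = 2\sqrt c\, y - c$, and let $\nu_d$ be uniform on $[\sqrt{x_d} - \eta, \sqrt{x_d} + \eta]$, where $\eta \in (0,1)$ is small.

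Write $a_d = \int y^2 \d\nu_d$. In both cases, $E := \Ent(\nu|\mu_0^{\otimes D})$ is finite and
\begin{equation} \label{e.trial}
    \ell(y) \leq y^2, \qquad \sum_{d=1}^D \int \ell \, \d\nu_d = Dc, \qquad \xi(a) < \xi_\dagger(c).
\end{equation}
None of these objects depends on $t$. We now set
\begin{equation*}
    \kappa = \frac{t\xi_\dagger'(c)}{D}, \qquad \mathcal Z = \int e^{\kappa\ell} \, \d\mu_0, \qquad \d\mu = \mathcal Z^{-1} e^{\kappa\ell} \, \d\mu_0.
\end{equation*}

\noindent \emph{Step 2.} We bound $g(t)$ from below.

We test \eqref{e.g} with the constant path $\kappa$. Since $\xi_\dagger$ is convex on $\R_+$, we have $t\xi_\dagger^*(D\kappa/t) = D\kappa c - t\xi_\dagger(c)$. With $z$ a standard Gaussian variable, the first inequality in \eqref{e.trial} gives
\begin{equation*}
    \psi(\kappa\,\id) = -D\,\E\log \int e^{\sqrt{2\kappa} z y - \kappa y^2} \d\mu(y) \geq D\log \mathcal Z - Db\sqrt{2\kappa}.
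\end{equation*}
Therefore $g(t) \geq D\log \mathcal Z - D\kappa c + t\xi_\dagger(c) - Db\sqrt{2\kappa}$.

\noindent \emph{Step 3.} We bound $f(t)$ from above and conclude.

By the Gibbs variational principle with the trial measure $\nu^{\otimes N}$, and since $H_N$ is centered,
\begin{equation*}
    \bar F_N(t) \leq \Ent(\nu|P_1) + t\int \xi\left( \frac{\sigma\sigma^*}{N} \right) \d\nu^{\otimes N}(\sigma).
\end{equation*}
The integral tends to $\xi(a)$ by the law of large numbers. By \eqref{e.trial}, we have $\Ent(\nu|P_1) = E + D\log \mathcal Z - D\kappa c$. Together with Step~2, this yields
\begin{equation*}
    g(t) - f(t) \geq t\big( \xi_\dagger(c) - \xi(a) \big) - Db\sqrt{2\kappa} - E.
\end{equation*}
Since $\kappa$ is proportional to $t$, the result follows.
\end{proof}

\section{Models without permutation invariance} \label{s.nosym}

\subsection{Convexity of the cascade transform}

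\begin{proof}[Proof of Theorem~\ref{t.psi}]
Replacing $q^i(u)$ by $q^i(\lfloor ju \rfloor/j)$ and letting $j \to +\infty$, we may assume that $q^0$ and $q^1$ are step paths. Then $q = q^\theta$ is a step path. It is nondecreasing, in case (1) because inversion reverses the order of positive definite matrices.

Let $q' \in \{q^0,q^1\}$ and $\nu = \nu_{q'}$, which is unconditional in case (2). By the equality in Lemma~\ref{l.touch} and by \eqref{e.transport},
\begin{equation} \label{e.tangent}
    \psi(q') - \psi(q) \geq \langle \hat p,q' \rangle - \langle p + \dot p,q \rangle.
\end{equation}

In case (1), by \eqref{e.A}, the right-hand side equals
\begin{equation*}
    \sum_{k=0}^K \rho_k \E\left[ \hat m_k \cdot q_k' \hat m_k - 2\hat m_k \cdot q_k m_k + m_k \cdot q_k m_k \right].
\end{equation*}
Minimizing pointwise over $\hat m_k$, we obtain
\begin{equation} \label{e.tan1}
    \psi(q') - \psi(q) \geq \left\langle qpq, \; q^{-1} - (q')^{-1} \right\rangle.
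\end{equation}

In case (2), \eqref{e.B} and the inequality $e^y \geq 1+y$ give
\begin{equation*}
    q'_{k,d} \hat p_{k,d} \geq q_{k,d} p_{k,d} \left( 1 + c_{k,d} + \log\frac{q'_{k,d}}{q_{k,d}} \right),
\end{equation*}
so that \eqref{e.tangent} implies
\begin{equation} \label{e.tan2}
    \psi(q') - \psi(q) \geq \sum_{k=0}^K \sum_{d=1}^D \rho_k \, q_{k,d} \, p_{k,d} \left( \log q'_{k,d} - \log q_{k,d} \right).
\end{equation}

The path $p$ depends only on $q$. We average \eqref{e.tan1} or \eqref{e.tan2} over $q' = q^0$ and $q' = q^1$, with weights $1-\theta$ and $\theta$. The right-hand side vanishes by definition of $q^\theta$.
\end{proof}

\subsection{Selection of the critical point}

\begin{proof}[Proof of Theorem~\ref{t.select}]
Since $f(t)$ is a critical value, it suffices to show that $f(t) \geq \mathcal J_t(q^\circ,p^\circ)$ for every critical point $(q^\circ,p^\circ)$. Let $\nu$ be a minimizer of $I_\xi$. In case (2), $\nu$ is unconditional by Proposition~\ref{p.gauge}, and $q^\circ = t\nabla\xi(p^\circ)$ is diagonal. Let $q$ be a step path, diagonal in case (2), and apply Proposition~\ref{p.transport}.

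\noindent \emph{Step 1.} We show that $\xi(\hat p_k) \geq \xi(p_k) + \nabla\xi(p_k) \cdot \dot p_k$ for every $k$.

In case (1), let $m^\theta = (1-\theta)m_k + \theta\hat m_k$. The Gram matrix in $L^2$ of the $2D$ coordinates of $(m_k,\hat m_k)$ is also that of $2D$ vectors of $\R^{2D}$. So the assumption, with $N = 2D$, shows that $\theta \mapsto \xi(\E[m^\theta (m^\theta)^*])$ is convex. Its values at $0$ and $1$ are $\xi(p_k)$ and $\xi(\hat p_k)$, and by \eqref{e.A} its derivative at $0$ is $\nabla\xi(p_k) \cdot \dot p_k$.

In case (2), the map $\theta \mapsto \xi\big( (e^{\theta c_{k,d}} p_{k,d})_{d \leq D} \big)$ is a nonnegative combination of exponentials, hence convex. By \eqref{e.B}, its derivative at $0$ is $\nabla\xi(p_k) \cdot \dot p_k$, and its value at $1$ is at most $\xi(\hat p_k)$.

\noindent \emph{Step 2.} Conclusion.

By \eqref{e.lower} and Step~1,
\begin{equation*}
    f(t) \geq \mathcal J_t(q,p) + \langle \dot p, \; t\nabla\xi(p) - q \rangle.
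\end{equation*}
Take $q(u) = q^\circ(\lfloor ju \rfloor/j)$ and let $j \to +\infty$. Then $q \to q^\circ$ and $p = \nabla\psi(q) \to p^\circ$ in $L^2$, and both remain bounded in $L^\infty$. Hence $\mathcal J_t(q,p) \to \mathcal J_t(q^\circ,p^\circ)$, and $t\nabla\xi(p) - q \to 0$ in $L^2$. Since $\dot p$ remains bounded by Proposition~\ref{p.transport}, the result follows.
\end{proof}

\begin{remark} \label{r.sharp}
In a permutation-invariant model, $g(t)$ is always a critical value. Indeed, it is the limit free energy of the model $(\Theta,P_1)$, so it is the value of a critical point $(q,p)$ of that model. The path $q = t\nabla\Theta(p)$ is a multiple of $\id$, so $p = \nabla\psi(q)$ has equal diagonal coefficients. At such matrices, $\xi$ and $\Theta$ have the same value and the same gradient.

The conclusion of Theorem~\ref{t.select} therefore fails whenever $f(t) < g(t)$. For $\xi_\alpha$ with $\alpha < 1/3$, this occurs with a log-concave $P_1$. For $1/3 \leq \alpha < 1$, it occurs with a $P_1$ that is not log-concave, although the variance of the Hamiltonian is convex. To check the latter, note that $y \mapsto \xi_\alpha(y_1^2,y_2^2)$ is convex and nondecreasing on $\R_+^2$ when $\alpha \geq 1/3$.
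\end{remark}

\end{document}
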